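# Error whitening identifies nonlinear Volterra filters in unknown colored noise when the input noise is unskewed or the filter is generic

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear filter cannot in general be recovered when its input and output are both measured in colored noise of unknown spectrum. This paper shows that a polynomial nonlinearity can remove the ambiguity. We extend the error whitening criterion to Volterra filters of any finite memory and any degree at least two. The input and the two zero-mean noises are assumed independent with finite moments, the input satisfies no polynomial relation, and the input noise is stationary with decaying cumulants. No spectrum or distribution is known. We prove that the criterion always determines the degree and the leading kernel. It determines the whole filter, and all moments of the noises, if the input noise is known to be unskewed. For an open dense set of filters with at least three taps, it does so whatever the skewness. In both cases, given prior bounds on the parameters, one stationary ergodic record yields a strongly consistent estimate. The rate is $n^{-1/2}$ if the input noise has a known finite dependence range and the sample moments converge at that rate.

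*Keywords:* Error whitening criterion; Volterra filter; Errors-in-variables; Colored noise; Identifiability

## 1. Introduction

Noise on the input of an adaptive filter biases the minimum mean squared error solution. Rao, Erdogmus, Rao, and Principe (2003) attacked this bias with the error whitening criterion (EWC), which uses error correlations that white noise cannot affect. Their paper treats linear filters in white noise, and it ends with two open directions: colored noise and nonlinear systems.

For linear filters, the first direction has a known limit. With Gaussian signals and unknown noise spectra on both sides, different filters produce the same data (Anderson, 1985). Linear methods therefore need further structure, whether they build on EWC (Rao, Erdogmus, & Principe, 2004) or on non-Gaussian inputs (Delopoulos & Giannakis, 1994). In the second direction, Jun and Bernstein (2007) carried lagged correlation methods over to polynomial models, with an analysis for degree at most three. Hunyadi and Vajk (2009) treated polynomial systems in white Gaussian noise.

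The closest identifiability theorems concern static regression. Hausman, Newey, Ichimura, and Powell (1991) identify polynomials from repeated measurements or instruments. Ben-Moshe, D'Haultfœuille, and Lewbel (2017) use additional covariates. Schennach and Hu (2013) need no side information, but have a single scalar regressor. Gassiat, Le Corff, and Lehéricy (2022) allow vector regressors and arbitrary noise laws. However, their signals must have lighter tails than a Gaussian, and their regression corollary requires a map that is one-to-one on an open set. A filter with memory maps a block of inputs to fewer outputs, and Gaussian inputs are the standard case in filtering. Moreover, nonlinear polynomial regression on several noisy regressors is *not* always identifiable, as Section 5 shows.

We take up the two open directions together. Our main result is that every nonlinear Volterra filter is identifiable in unknown colored noise, under assumptions A1–A3 below, among models whose input noise has zero third-order cumulants. For generic filters the last restriction can be dropped. The input may be white or Gaussian, the noises may share its spectrum, and the filter need not be invertible. To our knowledge, no earlier result covers this setting. The resource that replaces side information is time invariance: a false model imposes a constraint at every instant, and there are too many of these constraints to satisfy.

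Several tools are borrowed. Polynomials corrected for measurement error are classical (Stefanski, 1989). Taking iterated commutators of operators with a common eigenfunction is an idea from Burchnall and Chaundy (1923) and Duistermaat and Grünbaum (1986). Lemma 1 is a dimension count in the style of Bernstein (1972), and Lemma 3 ends with a form of the slice rank argument of Tao (2016). We prove these lemmas in full.

Section 2 derives the criterion, and Section 3 proves that its solution is unique. Section 4 turns it into an estimator. Section 5 gives case studies that test the hypotheses, and Section 6 concludes.

## 2. Nonlinear error whitening criterion

Let $\xi=(\xi_i)_{i\in\mathbb Z}$ be indeterminates. For a polynomial $g$ in finitely many of them, $g_k$ denotes the polynomial obtained by adding $k$ to every index. The unknown filter is a real polynomial $f$ in $\xi_0,\xi_{-1},\dots,\xi_{1-N}$, of degree $p\ge2$. Its *leading kernel* $P$ is its homogeneous part of degree $p$. We call $\{k-N+1,\dots,k\}$ *window* $k$. The data are

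$$\hat x_k=x_k+v_k,\qquad \hat d_k=d_k+u_k,\qquad d_k=f_k(x).\tag{1}$$

A real array $K(i_1,\dots,i_r)$, $r\ge2$, is *admissible* if it is symmetric, is unchanged by a common shift of its indices, and tends to zero as the diameter $\max|i_\alpha-i_\beta|$ grows. We write $K[y^1,\dots,y^r]$ for the associated multilinear form. We assume the following throughout.

- **A1.** The processes $x$, $v$, $u$ are mutually independent and have finite moments of all orders. The noises have zero mean.
- **A2.** The input noise $v$ is stationary, and its cumulant arrays $\kappa_r$, $r\ge2$, are admissible.
- **A3.** No nonzero polynomial in finitely many $x_k$ vanishes almost surely.

Given the moments, A2 holds for stably filtered i.i.d. noise, and for stationary Gaussian noise whose covariance tends to zero. A3 holds whenever finite blocks of the input have densities. We call $v$ *unskewed* if $\kappa_3=0$, as happens when $v$ and $-v$ have the same law.

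All generating functions below are formal power series in $s=(s_i)$ and $t=(t_k)$, so convergence is never an issue. Put

$$a(s)=\log E\,e^{s\cdot v}=\sum_{r\ge2}\frac{\kappa_r[s,\dots,s]}{r!},\qquad b(t)=\log E\,e^{t\cdot u},$$

$$\Phi=E\,e^{s\cdot x+t\cdot d},\qquad \Psi=E\,e^{s\cdot\hat x+t\cdot\hat d}=e^{a+b}\,\Phi .$$

Only $\Psi$ is observable. With $\partial=(\partial/\partial s_i)$, the filter equation reads

$$\partial_{t_k}\Phi=F_k\Phi,\qquad F_k=f_k(\partial).\tag{2}$$

A *candidate* is a pair $\theta=(g,\lambda)$. Here $g$ is a polynomial of any degree in finitely many $\xi_i$, and $\lambda=(\lambda_r)_{r\ge2}$ is a family of admissible arrays. Let $c(s)=\sum_r\lambda_r[s,\dots,s]/r!$, and define

$$\mathcal E_k(s,t)=\Psi^{-1}\big(\partial_{t_k}-e^{c}\,g_k(\partial)\,e^{-c}\big)\Psi .\tag{3}$$

When $c=0$, this series generates the joint cumulants of the error $\hat e_k=\hat d_k-g_k(\hat x)$ with the data. The factors $e^{\pm c}$ compensate for the supposed input noise. Our criterion requires the compensated error to have zero mean and no cumulant that involves an input sample:

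$$\mathcal E_k(s,t)=\mathcal E_k(0,t),\qquad \mathcal E_k(0,0)=0\qquad\text{for all }k.\tag{4}$$

We call these the *whitening equations*. For linear $g$ and white input noise, their first-order terms say that $\hat e_k$ is uncorrelated with the input samples outside its window. This is the decorrelation on which EWC rests. We do not ask that the error be white in time, since $u$ may be colored.

To analyze Eq. (4), set

$$A=a-c,\qquad K_r=\kappa_r-\lambda_r,\qquad h=g-f,\qquad L_k=e^{-A}g_k(\partial)e^{A}-F_k .$$

Note that $e^{-A}g_k(\partial)e^A=g_k(\partial+\nabla A)$, and that every $L_k$ is a shift of $L_0$. Substituting $\Psi=e^{a+b}\Phi$ in Eq. (3) and using Eq. (2) gives

$$\mathcal E_k=\partial_{t_k}b(t)-\Phi^{-1}L_k\Phi .\tag{5}$$

Hence Eq. (4) holds if and only if there are series $\chi_k(t)$ such that

$$L_k\Phi=\chi_k(t)\,\Phi,\qquad \chi_k(0)=0\qquad\text{for all }k.\tag{6}$$

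The true pair $(f,\kappa)$ has $L_k=0$, so it solves Eq. (4). By the same calculation, so does any other polynomial model that satisfies A1 and A2 and reproduces the moments of the data. Uniqueness of the solution therefore implies identifiability.

## 3. Identifiability analysis

An *operator* is a finite sum $M=\sum_\gamma m_\gamma(s)\partial^\gamma$, whose coefficients are formal series in $s$ alone. If $M$ has order at most $n$, its *symbol* at order $n$ is $\sum_{|\gamma|=n}m_\gamma(s)\xi^\gamma$. Suppose two operators have symbols $\sigma,\sigma'$ at orders $n,n'$. By the Leibniz rule, their commutator has order at most $n+n'-1$, with symbol

$$\{\sigma,\sigma'\}=\nabla_\xi\sigma\cdot\nabla_s\sigma'-\nabla_s\sigma\cdot\nabla_\xi\sigma'.\tag{7}$$

We prove four lemmas and then the main theorem. The first lemma shows what time invariance provides.

**Lemma 1.** *If an operator $M$ and all its shifts annihilate $\Phi$, then $M=0$.*

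**Proof.** Suppose $M\neq0$. Choose $N$ shifts $M_1,\dots,M_N$ that differentiate in pairwise disjoint finite index sets $I_1,\dots,I_N$. Choose an interval $J$ containing these sets, so large that each $M_i$ stays nonzero when we put $s_j=0$ for $j\notin J$. Make this substitution, and put $t_k=0$ unless window $k$ lies in $J$. If $|J|=m$, then $m-N+1$ of the $t_k$ remain. The equations $M_i\Phi=0$ still hold, and so does Eq. (2) for the remaining $k$.

Let $\mathbb K$ be the fraction field of $\mathbb R[[s_j:j\in J]]$. Regard $\Phi$ as an element of $\mathbb K[[t]]$, and let

$$V_R=\operatorname{span}_{\mathbb K}\{\partial^\gamma\Phi:\ |\gamma|\le R\}.$$

We bound its dimension from both sides.

Order the multi-indices by degree and then lexicographically. Let $\gamma_i$ be the largest one occurring in $M_i$. Applying $\partial^\delta$ to $M_i\Phi=0$ expresses $\partial^{\delta+\gamma_i}\Phi$ as a $\mathbb K$-combination of derivatives with smaller multi-indices. So $V_R$ is spanned by the $\partial^\gamma\Phi$, $|\gamma|\le R$, for which $\gamma$ dominates no $\gamma_i$ coordinatewise. Such a $\gamma$ has a coordinate smaller than $|\gamma_i|$ in each of the $N$ disjoint sets $I_i$. Therefore

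$$\dim V_R=O(R^{m-N}).\tag{8}$$

On the other hand, Eq. (2) gives $\partial_t^\beta\Phi\in V_{p|\beta|}$. We claim that these elements are linearly independent over $\mathbb K$. Otherwise $\sum_\beta c_\beta(s)\partial_t^\beta\Phi=0$ for finitely many power series $c_\beta$, not all zero. Take a monomial of least degree among those occurring in the $c_\beta$, and extract its coefficient from this identity. We obtain $E[\pi(d)e^{t\cdot d}]=0$ for a nonzero polynomial $\pi$, and hence $E\,\pi(d)^2=0$.

The last variable on which $f_k$ depends moves with $k$. The gradients of the $f_k$ are thus linearly independent at some point, and the image of the map $\xi\mapsto(f_k(\xi))_k$ contains an open set. So $\pi(d)$ is a nonzero polynomial in $x$, contrary to A3. This proves the claim.

It follows that $\dim V_{pR}\ge\binom{R+m-N+1}{m-N+1}$, which contradicts Eq. (8). □

**Lemma 2.** *Let $L_k$ be the shifts of any operator $L_0$, and suppose they satisfy Eq. (6). Then all the operators*

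$$[F_{j_1},[F_{j_2},\dots,[F_{j_{r-1}},L_k]\dots]],\qquad r\ge1,\tag{9}$$

*commute with one another. The case $r=1$ means $L_k$ itself.*

**Proof.** If $M\Phi=\chi(t)\Phi$, then Eq. (2) gives

$$[F_j,M]\Phi=\chi\,\partial_{t_j}\Phi-\partial_{t_j}(\chi\Phi)=-(\partial_{t_j}\chi)\,\Phi .$$

By induction, each operator in Eq. (9) multiplies $\Phi$ by a series in $t$ alone. The commutator of any two of them therefore annihilates $\Phi$. Its shifts are commutators of the same kind, so Lemma 1 applies. □

Observe that the conclusion no longer mentions the input or the output noise. What remains is an algebraic question about the filter and the arrays $K_r$.

A *local field* is a finitely supported sequence $y$ whose entries are real polynomials in indeterminates $\xi_i,\eta_i$. Its shift $S^jy$ adds $j$ both to the positions and to the indices of the indeterminates. For example, $\nabla P_j=S^j\nabla P$.

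**Lemma 3.** *Let $K$ be a nonzero admissible array of order $r$, and let $y^1,\dots,y^r$ be nonzero local fields. Then $K[S^{j_1}y^1,\dots,S^{j_r}y^r]$ is a nonzero polynomial for some $j_1,\dots,j_r$.*

**Proof.** Suppose all these polynomials vanish. Let $D$ bound the diameters of the supports of the fields. An interval $J$ contains the supports of at least $|J|-D$ shifts of $y^\alpha$, and their last nonzero entries are in different positions. Evaluate at a real point where none of these entries vanishes, for any $\alpha$. The shifts then span subspaces $W_\alpha\subset\mathbb R^J$ of codimension at most $D$, and $K$ vanishes on $W_1\times\dots\times W_r$.

Fix indices with $K(i_1,\dots,i_r)\ne0$, and an integer $m>rD$. For a large spacing $\Lambda$, put $Z_\alpha=\{i_\alpha+n\Lambda:1\le n\le m\}$, and take $J$ to contain these sets. The intersection of $W_\alpha$ with $\mathbb R^{Z_\alpha}\cong\mathbb R^m$ contains a subspace of codimension $D$ in $\mathbb R^m$. As $\Lambda\to\infty$, admissibility shows that the restriction of $K$ to $\prod_\alpha\mathbb R^{Z_\alpha}$ tends to $K(i_1,\dots,i_r)$ times the diagonal form

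$$\sum_{n=1}^m z^1_n\cdots z^r_n .$$

By compactness of the Grassmannian, this form vanishes on a product $U_1\times\dots\times U_r$ of subspaces of codimension $D$.

Each $U_\alpha$ projects onto some $m-D$ coordinates, so it contains a vector with at most $D$ zero entries. Fix such vectors for $\alpha\ge3$. The remaining bilinear form has rank at least $m-(r-2)D$. It vanishes on $U_1\times U_2$, so its rank is at most $2D$. Thus $m\le rD$, a contradiction. □

Taking all fields but one to be coordinate vectors, and using shift invariance, we obtain

$$K[y,\cdot,\dots,\cdot]\ne0\quad\text{for every nonzero admissible }K\text{ and nonzero local field }y.\tag{10}$$

In particular, the rows of a nonzero admissible matrix are linearly independent.

We call $f$ *generic* if $N\ge3$, if $P$ contains the monomials $\xi_0^p$ and $\xi_0\xi_{1-N}^{p-1}$, and if the Hessian $P''$ has rank at least three at some point. For given $N\ge3$ and $p\ge2$, these filters form an open dense set of full measure.

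**Lemma 4.** *Let $A=\sum_{r\ge2}K_r[s,\dots,s]/r!$ with admissible $K_r$. Let $h$ be a polynomial, and let $Q$ be a nonzero homogeneous polynomial of degree $q\ge1$. Suppose $L_0=h(\partial)+M$, where $M$ has order at most $q-1$ and symbol $\nabla Q\cdot\nabla A$ at that order. If the shifts of $L_0$ satisfy Eq. (6), then the following hold.*

*(a) If $K_{r_0}=0$ for one $r_0\ge2$, then $K_r=0$ for all $r\ge3$.*

*(b) If $\deg h\ge q$, then $K_3=0$.*

*(c) If $\deg h<q$, $Q=P$ and $f$ is generic, then $K_2=0$.*

**Proof.** For a tuple $\mathbf j=(j_1,\dots,j_{r-1},k)$ of length $r\ge2$, let $Y_{\mathbf j}$ denote the list $\nabla P_{j_1},\dots,\nabla P_{j_{r-1}},\nabla Q_k$. The $F_j$ commute with $h_k(\partial)$. Repeated use of Eq. (7) then shows that the operator in Eq. (9) has order at most $(r-1)(p-1)+q-1$, with symbol

$$\sigma_{\mathbf j}=A^{(r)}(s)[Y_{\mathbf j}],$$

where $A^{(r)}$ is the array of $r$th derivatives. At $s=0$ this symbol equals $T_{\mathbf j}(\xi):=K_r[Y_{\mathbf j}]$, and its gradient in $s$ equals $K_{r+1}[Y_{\mathbf j},\cdot]$. By Lemma 2, the brackets of these symbols with one another, and with the symbol of any $L_l$, vanish.

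(a) Let $\mathbf j$ have length $r\ge3$ and $\mathbf i$ length $r-1$. At $s=0$, the equation $\{\sigma_{\mathbf j},\sigma_{\mathbf i}\}=0$ reads

$$K_r[Y_{\mathbf i},\nabla T_{\mathbf j}]=K_{r+1}[Y_{\mathbf j},\nabla T_{\mathbf i}].\tag{11}$$

Suppose $K_r\ne0$. By Lemma 3, some $T_{\mathbf j}$ is nonzero. It is homogeneous of positive degree because $p\ge2$, so $\nabla T_{\mathbf j}$ is a nonzero local field. Its shifts arise by shifting $\mathbf j$. A second use of Lemma 3 makes the left side of Eq. (11) nonzero for some tuples. The right side is then nonzero, which requires $K_{r+1}\ne0$ and $K_{r-1}\neq0$.

Thus, for $r\ge3$, the array $K_r$ vanishes whenever either neighbor vanishes. Induction upward and downward from $r_0$ proves (a).

(b) The symbol of $L_l$ at order $\deg h$ is the leading homogeneous part $h^*_l$ of $h_l$, which is nonconstant and does not involve $s$. At $s=0$, the equation $\{h^*_l,\sigma_{(j,k)}\}=0$ gives $K_3[\nabla P_j,\nabla Q_k,\nabla h^*_l]=0$ for all $j,k,l$. Lemma 3 yields $K_3=0$.

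(c) Write $\Delta=K_2$, and suppose $\Delta\neq0$. The symbol of $L_l$ at order $p-1$ is $B_l+\nabla P_l\cdot\nabla A$, where $B$ is the part of $h$ of degree $p-1$. Its bracket with $\sigma_{(j,k)}$ at $s=0$ gives

$$K_3[\nabla B_l,\nabla P_j,\nabla P_k]=P_j''[\Delta\nabla P_k,\Delta\nabla P_l]+P_k''[\Delta\nabla P_j,\Delta\nabla P_l].\tag{12}$$

Choose $\zeta$, supported in window $0$, such that $H=P''(\zeta)$ has rank at least three. Let $H_j$ be the shift of $H$ to window $j$. Take any real sequence $\xi$ that vanishes on window $j$, and evaluate Eq. (12) at $\xi+\varepsilon S^j\zeta$. There $\nabla P_j=O(\varepsilon^{p-1})$ and $P_j''=\varepsilon^{p-2}H_j$. Dividing by $\varepsilon^{p-2}$ and letting $\varepsilon\to0$, we get

$$(\Delta H_j\Delta)[\nabla P_k(\xi),\nabla P_l(\xi)]=0\qquad\text{for all }k,l.\tag{13}$$

Put $m=2N$ and $X=\sum_{n=1}^m\Delta H_{n\Lambda}\Delta$. The rows of $\Delta$ are independent by Eq. (10), so $\Delta H\Delta$ has a nonzero $3\times3$ minor. Its entries tend to zero when either index tends to infinity. Translate the rows and columns of this minor by $\Lambda,\dots,m\Lambda$. As $\Lambda\to\infty$, the resulting submatrix of $X$ tends to an invertible block diagonal matrix. We can therefore fix $\Lambda\ge2N$ and an interval $J$ such that $X$ has rank at least $3m$ on $\mathbb R^J$.

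Now restrict $\xi$ to vanish on the windows $\Lambda,\dots,m\Lambda$. Every other window $l$ has at least one unrestricted endpoint. By genericity, $\partial P_l/\partial\xi_l$ contains both $\xi_l^{p-1}$ and $\xi_{l-N+1}^{p-1}$, so it remains a nonzero polynomial. Choose $\xi$ so that it is nonzero for all such windows inside $J$. The corresponding vectors $\nabla P_l(\xi)$ end in different positions, and so span a subspace of $\mathbb R^J$ of codimension at most $m+N-1$. By Eq. (13), $X$ vanishes on pairs of vectors from this subspace. Hence $3m\le2(m+N-1)$, which is false for $m=2N$. □

**Theorem 1.** *Assume A1–A3 and $\deg f\ge2$. Let the candidate $(g,\lambda)$ solve the whitening equations (4).*

*(i) The filters $g$ and $f$ have the same degree and the same leading kernel.*

*(ii) If $\lambda_{r_0}=\kappa_{r_0}$ for a single order $r_0\ge2$, then $g=f$ and $\lambda=\kappa$. In particular, this holds when $\lambda_3=\kappa_3=0$.*

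*(iii) If $f$ is generic, then $g=f$ and $\lambda=\kappa$ with no further condition.*

**Proof.** We begin with the case $L_k=h_k(\partial)$. Then Eq. (6) at $t=0$ gives $E[h_k(x)e^{s\cdot x}]=0$. Hence $E\,h_k(x)^2=0$, and $h=0$ by A3. This proves $g=f$ whenever $A=0$. It also excludes a constant $g$, for which $L_k=h_k(\partial)$ whatever $A$ is. So $g$ has degree $q\ge1$, and Lemma 4 applies with $Q$ equal to its leading kernel.

(ii) By Lemma 4(a), $A=\frac12\Delta[s,s]$ with $\Delta=K_2$. It suffices to rule out $\Delta\ne0$. In that case the linear forms $\eta_i=(\Delta s)_i$ are independent by Eq. (10), and may be treated as indeterminates. We have

$$L_k=g_k(\partial+\eta)-f_k(\partial).$$

The coefficients are now polynomials in $\eta$. We may therefore take leading parts by degree in $s$ instead of order in $\partial$. Each derivative in the Leibniz rule lowers this degree by one, so Eq. (7) again gives the leading part of a commutator.

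In this sense $F_j$ has symbol $f_j(\xi)$ at degree $0$, and $L_k$ has symbol $Q_k(\eta)$ at degree $q$. Thus $[F_j,L_k]$ has the following symbol at degree $q-1$:

$$\Gamma_{jk}(\xi,\eta)=\Delta[\nabla f_j(\xi),\nabla Q_k(\eta)].$$

By Lemma 2 this operator commutes with $L_l$, and so

$$\Delta[\nabla_\xi\Gamma_{jk},\nabla Q_l(\eta)]=0\qquad\text{for all }j,k,l.\tag{14}$$

Since $p\ge2$, some derivative $\partial f/\partial\xi_i$ is nonconstant. Apply Lemma 3 to its gradient and to $\nabla Q(\eta)$. This gives $j,k$ with $\partial\Gamma_{jk}/\partial\xi_{i+j}\ne0$. Hence $\nabla_\xi\Gamma_{jk}$ is a nonzero local field, whose shifts are $\nabla_\xi\Gamma_{j+n,k+n}$. Another use of Lemma 3 contradicts Eq. (14). Therefore $A=0$, and $g=f$.

(i) If the degrees or the leading kernels differ, then $\deg h\ge q$. Lemma 4(b) gives $K_3=0$, and part (ii) gives $g=f$, a contradiction.

(iii) By part (i), $Q=P$ and $\deg h<q$. Lemma 4(c) gives $K_2=0$, and part (ii) applies. □

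Observe that, once $f$ and $a$ are known, the identity $\Psi=e^{a+b}\Phi$ gives all the moments of $x$, then those of $d$, and then those of $u$. The theorem needs no bound on the degree or the memory of the competing filter. It does not require $x$ or $u$ to be stationary.

## 4. Estimation from a single record

Suppose now that $x$, $v$ and $u$ are stationary and that the data are ergodic. Fix a finite set of taps, a bound on the degree and a bound on the coefficients of $g$. For each $r\ge2$, fix a nonnegative sequence $\omega_r(D)$ that tends to zero, and require $|\lambda_r|\le\omega_r(D)$ on tuples of diameter $D$. The resulting set $\Theta$ of candidates is compact under coefficientwise convergence. We assume that it contains $\theta_*=(f,\kappa)$.

Enumerate the coefficients of $\mathcal E_0(s,t)-\mathcal E_0(0,t)+\mathcal E_0(0,0)$ as $\rho_1(\theta),\rho_2(\theta),\dots$. By stationarity, they all vanish exactly when Eq. (4) holds. Each is a polynomial in finitely many coefficients of $\theta$ and finitely many moments of the data. Replace these moments by time averages over a record of length $n$, using zero if the record is too short, and call the result $\hat\rho_\nu$. As in the generalized method of moments (Hansen, 1982), let $\hat\theta=(\hat g,\hat\lambda)$ be a measurable minimizer over $\Theta$ of

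$$\mathcal J_{n,R}(\theta)=\sum_{\nu\le R}2^{-\nu}\min\{1,|\hat\rho_\nu(\theta)|\}.\tag{15}$$

Below, $\|\cdot\|$ is the Euclidean norm of the coefficients of a polynomial.

**Theorem 2.** *In this setting, assume A1–A3 and $\deg f\ge2$. Suppose either that $\omega_3=0$ (unskewed input noise) or that $f$ is generic.*

*(i) If $R=R_n\to\infty$, then $\hat\theta\to\theta_*$ coefficientwise, almost surely.*

*(ii) Suppose also that each $\omega_r$ is eventually zero, and that each sample moment has error $O_P(n^{-1/2})$. Then there is an $R_0$, depending on the true model and on $\Theta$, such that for every fixed $R\ge R_0$,*

$$\|\hat g-f\|=O_P(n^{-1/2}).$$

**Proof.** (i) By the ergodic theorem, each $\hat\rho_\nu$ tends to $\rho_\nu$ uniformly on $\Theta$, almost surely. Hence $\mathcal J_{n,R_n}$ tends uniformly to $\sum_\nu2^{-\nu}\min\{1,|\rho_\nu|\}$. This function is continuous on the compact set $\Theta$, and by Theorem 1 it vanishes only at $\theta_*$. The minimizers therefore converge to $\theta_*$.

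(ii) For fixed $R$, comparison of the costs at $\hat\theta$ and $\theta_*$ gives $\rho_\nu(\hat\theta)=O_P(n^{-1/2})$ for $\nu\le R$. It is therefore enough to find $R_0$ and $C$ with

$$\|g-f\|\le C\sum_{\nu\le R_0}|\rho_\nu(\theta)|\qquad\text{for all }\theta\in\Theta.\tag{16}$$

If there are none, choose $\theta^m\in\Theta$ with $\|h^m\|>m\sum_{\nu\le m}|\rho_\nu(\theta^m)|$. Here superscripts label the sequence, and $h^m,A^m,L^m$ are the objects $h,A,L_0$ that belong to $\theta^m$. The $h^m$ are bounded, so every residual tends to zero. Compactness and Theorem 1 give $\theta^m\to\theta_*$. We will rescale this sequence and show that its limit cannot exist.

*Bounding the operators.* By Eq. (5), $\rho_\nu$ is a linear functional of finitely many coefficients of $L_0$, which we write as $\rho_\nu(L_0)$. The same formula defines $\rho_\nu(L)$ for any operator $L$ within the given bounds on taps and order. Let $L|_0$ be the result of putting $s=0$ in the coefficients of $L$, and set

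$$\varepsilon_m=\|h^m\|+\big\|L^m|_0\big\|>0 .$$

Then $\rho_\nu(L^m)=o(\varepsilon_m)$ for every $\nu$.

Suppose an operator has $L|_0=0$ and $\rho_\nu(L)=0$ for all $\nu$. Then $L\Phi=\chi(t)\Phi$, and putting $s=0$ shows that $\chi=0$. By stationarity all shifts of $L$ annihilate $\Phi$, so $L=0$ by Lemma 1.

The space of all coefficient arrays is the algebraic dual of the span of the coordinate functionals. The preceding paragraph thus implies that each coefficient of $L$ is a finite linear combination of the $\rho_\nu(L)$ and the coefficients of $L|_0$. Consequently, each coefficient of $L^m$ is $O(\varepsilon_m)$.

*Bounding the cumulants.* Write

$$L^m=h^m(\partial+\nabla A^m)+\big(e^{-A^m}F_0\,e^{A^m}-F_0\big).\tag{17}$$

Each coefficient of the first term is $O(\varepsilon_m)$, and so the same holds for the second. The symbol of the second at order $p-1$ is $\nabla P\cdot\nabla A^m$. Thus each coefficient of $K_r^m[\nabla P,\cdot,\dots,\cdot]$ is $O(\varepsilon_m)$. Since $\omega_r$ is eventually zero, the $K_r^m$ lie in a fixed finite-dimensional space of admissible arrays. On that space, $K\mapsto K[\nabla P,\cdot,\dots,\cdot]$ is injective by Eq. (10). Hence $K_r^m=O(\varepsilon_m)$ for each $r$.

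*Passing to the limit.* Along a subsequence, $h^m/\varepsilon_m\to h$ and $A^m/\varepsilon_m\to A$ coefficientwise. The arrays $K_r$ of $A$ are admissible. Since $A^m\to0$, Eq. (17) gives

$$L^m/\varepsilon_m\to L_0:=h(\partial)+[F_0,A].$$

The shifts of this operator satisfy Eq. (6), and the normalization gives $(h,A)\ne(0,0)$.

Lemma 4 applies with $Q=P$. In the unskewed case, $K_3=0$. In the generic case, part (b) or part (c) gives $K_3=0$ or $K_2=0$. Either way, part (a) gives $A=\frac12\Delta[s,s]$. Then $L_k$ equals $(\Delta s)\cdot\nabla f_k(\partial)$ plus an operator with constant coefficients. With $\Gamma_{jk}=\Delta[\nabla f_j,\nabla f_k]$, we find

$$[F_j,L_k]=\Gamma_{jk}(\partial),\qquad [\Gamma_{jk}(\partial),L_l]=\Delta[\nabla\Gamma_{jk},\nabla f_l](\partial).$$

The second commutator vanishes by Lemma 2. If $\Delta\ne0$, Lemma 3 shows that the part $\Delta[\nabla P_j,\nabla P_k]$ of $\Gamma_{jk}$, of degree $2p-2$, is nonzero for some $j,k$. Then $\nabla\Gamma_{jk}\neq0$, and a second use of Lemma 3 gives a contradiction. So $A=0$. The first paragraph of the proof of Theorem 1 now gives $h=0$. This contradiction proves Eq. (16). □

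The condition on $\omega_r$ in part (ii) covers i.i.d. input noise and moving averages of i.i.d. noise with a known bound on their order. The output noise may have infinite range. Part (i) also covers autoregressive input noise.

## 5. Case studies

*Linear filters.* Let $x$ and $v$ be independent zero-mean stationary Gaussian processes with the same spectrum. Let $d=w*x$ and $u=0$. Then

$$\hat d=\tfrac12\,w*\hat x+\tfrac12\,w*(x-v),$$

and $x-v$ is independent of $\hat x$. The filter $w/2$ explains the same data with a noise-free input. The hypothesis $p\ge2$ is therefore necessary in Theorem 1.

*Static regression.* Let $y=x_1+x_2^2$, $\hat x_1=x_1+v_1$ and $\hat x_2=x_2$, where $x_1,x_2,v_1$ are independent standard Gaussian variables. Then

$$y=\tfrac12\hat x_1+\hat x_2^2+\tfrac12(x_1-v_1),$$

and the last term is independent of both regressors. This nonlinear regression is not identifiable, even with Gaussian errors. In contrast, Theorem 1(ii) identifies the filter $d_k=x_k+x_{k-1}^2$ in unskewed colored noise. The same polynomial becomes identifiable when it acts along a sequence.

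*Non-polynomial filters.* Let $d_k=\sin x_k$, and let the $v_k$ be independent and equal to $\pm\pi$ with equal probabilities. Then $d_k=-\sin\hat x_k$, so the filter $-\sin$ explains the data with no input noise. Theorem 1(ii) thus fails for general analytic filters.

*Skewed noise.* Let $d_k=x_k^2$, where the $x_k$ are i.i.d. Gaussian with mean one and variance one, and let $v=u=0$. Then $\partial\Phi/\partial s_k=(1+s_k)(1-2t_k)^{-1}\Phi$. Consider the candidate

$$g=\xi_0^2+2\xi_0-1,\qquad c(s)=\sum_i\big(s_i-\log(1+s_i)\big).$$

A direct calculation gives

$$L_k=\frac{2}{1+s_k}\frac{\partial}{\partial s_k}-2,\qquad L_k\Phi=\Big(\frac{2}{1-2t_k}-2\Big)\Phi .$$

This is a second solution of Eq. (4). It has the correct leading kernel, as Theorem 1(i) requires, but the wrong lower kernels. Some condition such as those in parts (ii) and (iii) is therefore needed for the whitening equations to have a unique solution.

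This solution does not come from a second probability model, since its input noise would carry the whole variance of the Gaussian $\hat x_k$ while being skewed. We do not settle whether two probability models can be confused when the filter is non-generic and the skewness is unknown.

## 6. Conclusions

We extended error whitening to Volterra filters observed in colored noise on both sides. Under A1–A3, the data determine the degree and the leading kernel of every nonlinear Volterra filter. They determine the entire filter when the input noise is known to be unskewed, or when the filter is generic. The corresponding statements for unskewed noise fail for linear filters and for static polynomial regression. Given prior bounds, one stationary ergodic record gives a consistent estimate, with the parametric rate under the conditions of Theorem 2(ii).

These results concern what can be learned, and not the cost of learning it. The cost in Eq. (15) is nonconvex, and our proof gives no explicit value for $R_0$. An explicit bound on the number of equations, and a recursive algorithm that provably solves them, remain to be found.
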